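# Partially Observed Trajectory Inference with a Rough Dynamics Prior: A Sharp Observability Threshold and the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partially observed trajectory inference aims to recover the path law of a diffusing population from unpaired snapshots of a few coordinates. In the model of Gu, Chien and Greenewald, the drift combines a known dynamics prior with an unknown potential, and recovery rests on an observability assumption that they discuss only for linear examples. With a smooth prior and an unrestricted smooth potential, this assumption always fails. We show that a prior of finite smoothness can restore it. Suppose that $m$ of the $d$ coordinates of a torus are observed, and that the prior is a typical divergence-free Gaussian field of smoothness $\alpha$. Then the model is observable for time-dependent potentials of Sobolev smoothness $\beta$ if and only if $\beta\ge\alpha+2+(d-m)/2$. In that range, an explicit linear formula recovers the whole latent density from one snapshot, even when $m=1$, and leads to a consistent estimator of the path law. For populations in equilibrium and $m\ge2$, we also determine the minimax exponent at every smoothness above the threshold.

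## 1 Introduction

Trajectory inference asks for the law of a stochastic process given only independent samples from its time marginals. Lavenant et al. (2024) and Chizat et al. (2022) developed a theory for diffusions driven by an arbitrary smooth, time-dependent potential, with every coordinate measured. Gu et al. (2025) allowed hidden coordinates. They added a known divergence-free field $\Xi$ to the drift, the *dynamics prior*, and assumed that the observed marginals determine the latent ones as the potential ranges over a class $\mathcal C_\Psi$. Their examples have linear dynamics and at most a constant unknown force.

Counting variables suggests that a fully nonparametric class is out of reach. The potential depends on $d+1$ variables and the data on $m+1$. Indeed, when the prior is smooth, every smooth positive latent density is an equilibrium for some smooth potential.

We ask how observability depends on the *roughness of the prior*. A rough prior leaves a fine-scale pattern in the observed marginal. The pattern is known, and it is modulated by the latent density. If the potential is too smooth to imitate the pattern, the latent density can be read from it. We find the exact smoothness at which imitation becomes impossible (Theorem 3.1), give the reconstruction (Theorems 3.2 and 3.3), and compute its statistical cost (Theorem 3.4).

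**Related works.** Zeng et al. (2016) characterize ensemble observability for known linear dynamics. For unknown dynamics with all coordinates observed, identifiability is studied by Guan et al. (2024), Nguyen & Malysheva (2026) and Yu & Li (2026). They use the variation of the marginals over time under an autonomous drift. Wang & Jacobs (2026) give a rank condition for local identification of a finite-dimensional parameter from partial marginals. We know of no earlier result that recovers hidden coordinates when the potential ranges over a full Sobolev space in all variables.

Several ideas we use come from other fields. Batchelor et al. (1959) predicted that the fine scales of a diffusing tracer are produced by the fine scales of the velocity acting on the large-scale tracer gradient. Jolly & Wirosoetisno (2019) prove the resulting spectrum for certain random flows. Recovery from a projection through a known random pattern is the principle of snapshot compressive imaging (Jalali & Yuan, 2018) and of channel separation by random probes (Romberg & Neelamani, 2010). Our frequency splitting is a simple paraproduct decomposition (Bony, 1981). Solving for a potential that reproduces a prescribed marginal recalls van Leeuwen (1999), and one of our lower bounds uses the counting argument of Mandache (2001).

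**Notation.** Tori are products of $\mathbb T=\mathbb R/2\pi\mathbb Z$ and carry the uniform probability measure $\mathrm{vol}$. Hats denote Fourier coefficients, and $\langle k\rangle=(1+|k|^2)^{1/2}$. We write $H(\cdot|\cdot)$ for relative entropy, $H^a$ for Sobolev spaces, $\|\cdot\|_2$ for the $L^2$ norm, and $\|f\|_{A^a}=\sum_k\langle k\rangle^a|\hat f(k)|$. The scale $R$ is always a power of two. Implicit constants may depend on the fixed parameters and on the realization of the prior.

## 2 Latent Trajectory Inference on the Torus

Let $1\le m<d$, $\mathcal X=\mathbb T^d$ and $\mathcal Y=\mathbb T^m$. We write $x=(y,z)$ and observe $g(y,z)=y$, so $g_\sharp$ integrates out $z$. Frequencies split in the same way as $k=(j,\ell)$, and we identify $\omega\in\mathbb Z^m$ with $(\omega,0)\in\mathbb Z^d$. The latent state follows

$$dX_t=-\Xi(X_t)\,dt-\nabla\Psi(t,X_t)\,dt+\sqrt\tau\,dB_t,\qquad t\in[0,1].\tag{1}$$

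The prior $\Xi$ and the diffusivity $\tau>0$ are known. The potential $\Psi$ and the initial law are unknown. Let $\mathbf P$ be the path law, $u_t$ the density of its marginal $\mathbf P_t$, and $q_t=g_\sharp u_t$, so that $\hat q_t(\omega)=\hat u_t(\omega)$. With $\kappa=\tau/2$,

$$\partial_tu=\kappa\Delta u+\operatorname{div}(ub),\qquad b=\Xi+\nabla\Psi.\tag{2}$$

**Definition 1** (Gu et al., 2025). The triple $(g,\Xi,\mathcal C_\Psi)$ is *ensemble observable* if any two solutions of (1) with potentials in $\mathcal C_\Psi$ and the same observed marginals at all times have the same latent marginals at all times.

We study the classes $\mathcal C^\beta=C([0,1]:H^\beta(\mathcal X))$ for $\beta>d/2+2$.

**Smooth priors fail.** Take $u=1+\frac12\cos z_1$ and solve the elliptic equation

$$\operatorname{div}(u\nabla\Psi)=-\kappa\Delta u-\Xi\cdot\nabla u.\tag{3}$$

Then $u$ is an equilibrium of (2). Its observed marginal is uniform, like that of the equilibrium $u=1$, $\Psi=0$. If $\Xi$ is smooth, so is $\Psi$. Hence no smooth divergence-free prior makes any $\mathcal C^\beta$ observable.

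**Theoretical assumptions.** Let $\Pi_n$ be the orthogonal projection onto $n^\perp$. Let $(\xi_n)_{n\ne0}$ be standard complex Gaussian vectors in $\mathbb C^d$, independent apart from the relation $\xi_{-n}=\overline{\xi_n}$.

**Assumption 2.1** (Rough prior). Let $\alpha>d/2+1$, $s=\alpha+d/2$ and $\theta>0$. Let $\Xi_0$ be a real divergence-free trigonometric polynomial. The prior is a realization of

$$\Xi(x)=\Xi_0(x)+\theta\sum_{n\ne0}|n|^{-s}\,\Pi_n\xi_n\,e^{\mathrm in\cdot x}.$$

Almost surely $\Xi\in H^a$ for every $a<\alpha$. In particular it is Lipschitz and divergence-free, as Gu et al. (2025) require. We impose Assumption 2.1 from now on and set

$$\gamma:=\alpha+2+\frac{d-m}2=s+2-\frac m2 .$$

## 3 Decoding the Hidden Coordinates

All results of this section hold on one event of probability one, described in Lemma A.1. That event does not depend on $\Psi$ or $\mathbf P_0$, so both may be chosen with full knowledge of the prior.

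### 3.1 The observability threshold

**Theorem 3.1** (Threshold). *For every $\beta>d/2+2$, the triple $(g,\Xi,\mathcal C^\beta)$ is ensemble observable if and only if $\beta\ge\gamma$. For $\beta<\gamma$, there is a time-independent $\Psi\in H^\beta$ whose equilibrium is not uniform but has a uniform observed marginal.*

The construction (3) gives failure only for $\beta<\alpha+2$. The true threshold is higher by half a derivative per hidden coordinate.

The reason is as follows. At a frequency of size $R$, the prior creates a Fourier coefficient of size $R^{-s-2}$ in $u_t$. About $R^m$ of these coefficients survive the projection, and their total $L^2$ norm is about $R^{-\gamma}$. A potential in $H^\gamma$ contributes only $o(R^{-\gamma})$ at these frequencies. A slightly rougher one can cancel the signal exactly, as we prove in Appendix C.

### 3.2 Inversion from one snapshot

Let $\Lambda_R=\{2R,\dots,4R-1\}^m$, and let $\Xi^z$ denote the last $d-m$ components of $\Xi$. For a measure $\rho$ on $\mathcal Y$ and $k=(j,\ell)$ with $\ell\neq0$, define

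$$D_{R,k}\,\rho:=\frac{\kappa}{\mathrm i\,\theta^2|\ell|^2|\Lambda_R|}\sum_{\omega\in\Lambda_R}|\omega|^{2s+2}\,\hat\rho(\omega)\;\ell\cdot\overline{\hat\Xi^z(\omega-k)} .$$

For $\ell=0$, set $D_{R,k}\,\rho:=\hat\rho(j)$.

**Theorem 3.2** (Inversion). *For every $\Psi\in\mathcal C^\gamma$, every initial law and every $k\in\mathbb Z^d$,*

$$\hat u_t(k)=\lim_{R\to\infty}D_{R,k}\,q_t ,$$

*uniformly for $t$ in compact subsets of $(0,1]$.*

The formula is linear in the data and involves neither $\Psi$ nor any other snapshot. Since $\mathbf P_0$ is the weak limit of $\mathbf P_t$ as $t\downarrow0$, it gives the positive half of Theorem 3.1. The proof is in Appendix B.

### 3.3 Recovering the path law

We cannot simply quote the consistency theorem of Gu et al. (2025) at this point. Its proof applies observability to all competing path laws, including those that do not solve (1) with a potential in $\mathcal C_\Psi$. We keep their entropy penalty and fit the decoded coefficients instead.

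Let $0=t_0^T<\dots<t_T^T=1$ have increments $\Delta t_i=t_i^T-t_{i-1}^T$ with $\max_i\Delta t_i\to0$. Let $\rho_i^T$ be the empirical measure of at least one sample from $q_{t_i^T}$, all samples being independent.

Enumerate as $(h_n,k_n)_{n\ge1}$ all pairs consisting of a function from a countable dense subset of the unit ball of $C_c((0,1))$ and a frequency in $\mathbb Z^d$. For a path law $\mathbf R$, put $I_n(\mathbf R)=\int_0^1h_n(t)\hat{\mathbf R}_t(k_n)\,dt$. Let $\tilde I_n$ be the point of the closed unit disc nearest to $\sum_i\Delta t_i\,h_n(t_i^T)\,D_{R,k_n}\rho_i^T$. Define $\mathbf R^{T,R,\lambda}$ as the minimizer of

$$\mathcal F(\mathbf R)=\frac1\lambda\sum_{n\ge1}2^{-n}|I_n(\mathbf R)-\tilde I_n|^2+\tau H(\mathbf R|\mathbf W^{\Xi,\tau}),$$

where $\mathbf W^{\Xi,\tau}$ is the law of (1) with $\Psi=0$ and uniform initial law.

**Theorem 3.3** (Consistency). *Let $\Psi\in\mathcal C^\gamma\cap C^2([0,1]\times\mathcal X)$ and $H(\mathbf P_0|\mathrm{vol})<\infty$. For every weak neighborhood $\mathcal U$ of $\mathbf P$ and all sufficiently small $\lambda>0$,*

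$$\lim_{R\to\infty}\limsup_{T\to\infty}\ \mathbb P\big(\mathbf R^{T,R,\lambda}\notin\mathcal U\big)=0 .$$

### 3.4 The minimax rate in equilibrium

In equilibrium all snapshots have the same law, so variation over time gives no information. Fix $M>0$, and let $\mathcal B$ be the set of time-independent, mean-zero potentials with $\|\Psi\|_{H^\beta}\le M$. Write $u_\Psi$ for the invariant density and $q_\Psi=g_\sharp u_\Psi$. The data are $N$ independent samples from $q_\Psi$.

**Theorem 3.4** (Minimax rate). *Let $m\ge2$ and $\beta>\gamma$, and define*

$$\sigma=\min\Big\{\beta-\gamma,\ \frac md(\beta-1)\Big\},\qquad \frac1\nu=2+\frac d{\beta-1}+\frac{2\gamma}\sigma .$$

*With the prior held fixed, as $N\to\infty$,*

$$\inf_{\tilde\Psi}\ \sup_{\Psi\in\mathcal B}\ \mathbb E\|\nabla\tilde\Psi-\nabla\Psi\|_2^2=N^{-2\nu+o(1)} .$$

By Girsanov's theorem and Lemma C.1, this loss is comparable on $\mathcal B$ to the relative entropy between the stationary path laws. The two terms in $\sigma$ come from different obstructions. The first comes from potentials that mask the signal up to a finite frequency. The second comes from having only $R^m$ observed coefficients below frequency $R$. The proof is in Appendix D.

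## 4 Examples

**One observed coordinate.** Fix an integer $k$, and take $m=1$ and $\alpha>d/2+k+1$. By choosing $\Xi_0$ and then a small $\theta$, we can approximate any smooth divergence-free field in $C^k$. So in every dimension there is a $C^k$-dense set of priors for which one coordinate determines the latent marginals, whatever the smooth potential. By (3), this set contains no smooth field.

**Two observed and two hidden coordinates.** Take $d=4$, $m=2$ and $\alpha=4$, so that $\gamma=7$.

| Smoothness of $\Psi$ | Observable | Minimax risk, up to $N^{o(1)}$ |
|---|---|---|
| $4<\beta<7$ | no | – |
| $\beta=8$ | yes | $N^{-7/58}$ |
| $\beta=13$, where the two regimes meet | yes | $N^{-3/7}$ |
| $\beta=33$ | yes | $N^{-2/3}$ |

In general $2\nu\to0$ as $\beta\downarrow\gamma$, and $2\nu$ tends to the parametric exponent $1$ as $\beta\to\infty$.

## 5 Conclusion

A known dynamics prior can reveal arbitrarily many hidden coordinates in the presence of a nonparametric potential. For Gaussian priors, it does so exactly when the potential is smoother than the prior by at least $2+(d-m)/2$ derivatives. The reconstruction requires accurate knowledge of the prior at fine scales. We have not determined the minimax rate for $m=1$ or away from equilibrium, and we make no claim about the computational cost of the estimators.

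## A Frequency Estimates

Fix $r\in(d/2+2,\alpha+1)$ and $\varepsilon\in(0,1/2)$, and put $p=d/2+\varepsilon$. Then $H^p\subset A^0$, and $H^r$ embeds compactly in $A^2$. Recall that for $a'>d/2$, multiplication by an element of $H^{a'}$ is bounded on $H^a$ whenever $|a|\le a'$. Define

$$\|f\|_S^2=\sup_\ell\sum_j|\hat f(j,\ell)|^2,\qquad \|f\|_{\Lambda_R}^2=\sum_{\omega\in\Lambda_R}|\hat f(\omega)|^2,\qquad \|f\|_{(R)}=\|f\|_2+R^{-m/2}\|f\|_{H^p}.$$

These satisfy $\|f\|_{\Lambda_R}\le\|g_\sharp f\|_2\le\|f\|_S\le\|f\|_2$.

### A.1 Splitting the drift term

Let $\chi:\mathbb R^d\to[0,1]$ be smooth and radial, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Let $f^{<R}$ have coefficients $\chi(k/R)\hat f(k)$, and let $f^{>R}=f-f^{<R}$. For $R\ge4$ we abbreviate $f^-=f^{<R/4}$ and $f^+=f^{>R/4}$.

Write $\equiv$ for equality at all frequencies $|k|>R$. Since $w^-b^-\equiv0$ and $\Xi$ is divergence-free,

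$$\operatorname{div}(wb)\equiv\Xi^+\cdot\nabla w^-+\operatorname{div}(w^+b)+\operatorname{div}(w^-\nabla\Psi^+).\tag{4}$$

Likewise $\Xi^+\cdot\nabla w^-\equiv\Xi\cdot\nabla w^-$. The last term of (4) obeys

$$\|\operatorname{div}(w^-\nabla\Psi^+)\|_2\lesssim R^{2-\beta}\|w\|_{A^1}\|\Psi^+\|_{H^\beta}.\tag{5}$$

Call a continuous seminorm $\|\cdot\|_*$ on $L^2$ *invariant* if translations and multiplications by $e^{\mathrm ik\cdot x}$ preserve it. The norm $\|\cdot\|_S$ is an example. Every invariant seminorm satisfies

$$\|FG\|_*\le\|G\|_{A^0}\|F\|_*,\qquad\|(\Delta^{-1}F)^{>R}\|_*\lesssim R^{-2}\|F\|_*,\qquad\|(\Delta^{-1}\operatorname{div}F)^{>R}\|_*\lesssim R^{-1}\|F\|_*,\tag{6}$$

with constants independent of the seminorm. For the first bound, expand $G$ in its Fourier series. The other two operators are convolutions with kernels of $L^1$ norm $O(R^{-2})$ and $O(R^{-1})$, as one sees by summing their smooth dyadic pieces.

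We also use an iteration principle. Fix a power of two $L\ge2$. Let nonnegative sequences satisfy $c_R\le\bar c$ for all $R$, and $e_{R/L}\lesssim e_R$ for $R\ge L$. Substituting a fixed number of times gives, for any fixed $a>0$,

$$c_R\lesssim e_R+R^{-1}c_{R/L}\ \ (R\ge L)\quad\Longrightarrow\quad c_R\lesssim e_R+R^{-a}\bar c\ \ (R\ge1).\tag{7}$$

### A.2 Properties of the prior

**Lemma A.1.** *Almost surely, $\Xi\in H^a$ for all $a<\alpha$, and the following hold for every $\varepsilon\in(0,1/2)$.*

*(i) For all $R$ and $f\in H^p$, $\ \|\Xi^{>R}f\|_S\lesssim R^{2-\gamma+\varepsilon}\|f\|_{(R)}$.*

*(ii) For all $R$ and $|k|\le R$, $\ \sum_{\omega\in\Lambda_R}|\hat\Xi(\omega-k)|^2\lesssim\langle k\rangle R^{4-2\gamma}$.*

*(iii) For all $k=(j,\ell)$ and $k'$, as $R\to\infty$,*

$$\frac1{\theta^2|\Lambda_R|}\sum_{\omega\in\Lambda_R}|\omega|^{2s}\,\big(\hat\Xi(\omega-k')\cdot k'\big)\,\overline{\hat\Xi^z(\omega-k)}\longrightarrow\ell\,\mathbf 1_{k=k'}.$$

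*(iv) Suppose $m\ge2$. For all large $R$, all powers of two $K$ with $K^d\le R^{m-\varepsilon}$, and all $f$ with frequencies $|k|\le K$,*

$$\|\Xi\cdot\nabla f\|_{\Lambda_R}\gtrsim R^{2-\gamma}\|\nabla f\|_2 .$$

We use two results from Tropp (2015, Thms. 4.1.1 and 5.1.1). If $G$ is a $d_1\times d_2$ matrix with centered, jointly Gaussian entries and $v=\max(\|\mathbb EGG^*\|,\|\mathbb EG^*G\|)$, then

$$\mathbb P(\|G\|\ge t)\le(d_1+d_2)e^{-t^2/(2v)}.\tag{8}$$

If $Y_i$ are independent positive semidefinite $d_1\times d_1$ matrices with $\|Y_i\|\le L$, and $\mu=\lambda_{\min}(\sum_i\mathbb EY_i)$, then

$$\mathbb P\Big(\lambda_{\min}\big(\textstyle\sum_iY_i\big)\le\mu/2\Big)\le d_1e^{-\mu/(8L)}.\tag{9}$$

*Proof.* The first claim follows from $\mathbb E\|\Xi\|_{H^a}^2<\infty$. It suffices to treat rational $\varepsilon$. The polynomial $\Xi_0$ affects only finitely many $R$, so we may take $\Xi_0=0$ and $\theta=1$. Then

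$$\mathbb E\,\hat\Xi(n)\hat\Xi(n')^*=|n|^{-2s}\Pi_n\mathbf 1_{n=n'}.\tag{10}$$

(i) Let $F$ be a component of $\Xi^{>R}-\Xi^{>2R}$, and let $K$ be a power of two. For each $\ell$, consider the matrix $G=\big(\hat F((j,\ell)-k)\big)_{j,\,|k|\le K}$. Its entries vanish unless $|j|,|\ell|\le4R+K$. By (10), the matrices $\mathbb EGG^*$ and $\mathbb EG^*G$ are diagonal, with entries $O(R^{-2s}K^d)$ and $O(R^{-2s}R^m)$ respectively. By (8) and Borel–Cantelli, simultaneously for all $R,K,\ell$,

$$\|G\|\lesssim R^{-s}(R^{m/2}+K^{d/2})\log(2RK).$$

Apply this to each dyadic frequency shell of $f$, using $R^{m/2}\le K^{d/2}$ when $K>R$. Summing over shells gives $\|Ff\|_S\lesssim R^{-s+m/2+\varepsilon}\|f\|_{(R)}$. Now sum over the scales $R,2R,4R,\dots$, and recall that $-s+m/2=2-\gamma$.

(ii) The indices $\omega-k$ have first coordinate at least $R$, so the vectors $\xi_{\omega-k}$ are independent. Since $\mathbb Ee^{|\xi_n|^2/2}=2^d$,

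$$\mathbb P\Big(\sum_{\omega\in\Lambda_R}|\xi_{\omega-k}|^2>|\Lambda_R|(2d+\langle k\rangle)\Big)\le e^{-|\Lambda_R|\langle k\rangle/2}.$$

This is summable over $(R,k)$, and $m-2s=4-2\gamma$.

(iii) We have $\Pi_{\omega-k}=\Pi_\omega+O(|k|/R)$, and the hidden part of $\Pi_\omega k$ is $\ell$. So (10) shows that the expectation has the stated limit. Each summand has bounded variance and is independent of all but a bounded number of the others. The variance of the average is therefore $O(R^{-m})$, which is summable over powers of two. Chebyshev's inequality and Borel–Cantelli finish the argument.

(iv) Let $G_{\omega k}=R^s\,\hat\Xi(\omega-k)\cdot k/|k|$ for $\omega\in\Lambda_R$ and $0<|k|\le K$. We must show $\lambda_{\min}(G^*G)\gtrsim R^m$. Note that $K\le R^{m/d}=o(R)$.

Tile $\Lambda_R$ by cubes of side $2K$, and keep every second cube in each direction. The row blocks $G_Q$ of the retained cubes $Q$ use disjoint sets of Gaussian vectors, so the matrices $Y_Q=G_Q^*G_Q$ are independent. By (10), $\sum_Q\mathbb EY_Q$ is diagonal. With $e=k/|k|$, its $k$th entry is comparable to

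$$\sum_{\omega\text{ retained}}|\Pi_{\omega-k}e|^2=R^m\Big(2^{-m}\int_{[2,4]^m}|\Pi_{(\zeta,0)}e|^2\,d\zeta+O(K/R)\Big).$$

Because $m\ge2$, the integral is positive for every unit vector $e$. By compactness it is bounded below.

Set $L=K^dR^{\varepsilon/2}$. By (8), $\mathbb P(\|Y_Q\|\ge t)\lesssim K^de^{-ct/K^d}$. Hence replacing $Y_Q$ by $Y_Q\mathbf 1_{\|Y_Q\|\le L}$ changes the sum of the expectations by $o(1)$. The sum of the truncated matrices is at most $G^*G$. By (9), its least eigenvalue is at least $cR^m$, except with probability $O(K^de^{-cR^{\varepsilon/2}})$. This is summable over the admissible pairs $(R,K)$. ∎

## B Proofs for Inversion and Consistency

The main step is the following balance between diffusion and the prior. Constants in this appendix may depend on $\Psi$ and on the time interval.

**Proposition B.1.** *Let $\Psi\in\mathcal C^\gamma$, and let $\mathbf P_0$ be arbitrary. Then $t\mapsto u_t$ is continuous from $(0,1]$ to $A^2$. Uniformly on compact subsets of $(0,1]$,*

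$$\|\kappa\Delta u_t+\Xi\cdot\nabla u_t^-\|_{\Lambda_R}=o(R^{2-\gamma}).$$

*Proof of Theorem 3.2.* The case $\ell=0$ is immediate. Otherwise, the proposition gives

$$\kappa|\omega|^2\hat q_t(\omega)=\mathrm i\sum_{k'}\chi(4k'/R)\,\hat u_t(k')\,\hat\Xi(\omega-k')\cdot k'$$

up to an error of norm $o(R^{2-\gamma})$ in $\ell^2(\Lambda_R)$. Multiply by $\theta^{-2}|\Lambda_R|^{-1}|\omega|^{2s}\overline{\hat\Xi^z(\omega-k)}$ and sum over $\Lambda_R$. By Lemma A.1(ii), this multiplier has $\ell^2$ norm $O_k(R^{\gamma-2})$, so the error contributes $o(1)$.

By Lemma A.1(ii) and Cauchy–Schwarz, the term indexed by $k'$ is $O_k(\langle k'\rangle^{3/2}|\hat u_t(k')|)$. Since $u_t$ is locally bounded in $A^2$, the tail of the sum over $k'$ is small, uniformly in $R$ and locally uniformly in $t$. Lemma A.1(iii) therefore gives the limit $\mathrm i\ell\,\hat u_t(k)$. Take the dot product with $\ell/(\mathrm i|\ell|^2)$. ∎

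### B.1 Proof of Proposition B.1

Itô's formula applied to the functions $e^{-\mathrm ik\cdot x}$ gives

$$u_t=e^{\kappa(t-t_0)\Delta}u_{t_0}+\int_{t_0}^te^{\kappa(t-t')\Delta}\operatorname{div}(u_{t'}b_{t'})\,dt',\tag{11}$$

where at first $u_t$ is only known to be a probability measure.

*Step 1: regularity.* Multiplication by $b_t$ is bounded on $H^a$ for $|a|<\alpha$, uniformly in $t$. For $0\le h<1$, the operator $e^{\kappa t\Delta}\operatorname{div}:H^a\to H^{a+h}$ has norm $O(t^{-(1+h)/2})$, which is integrable. So (11) turns a locally uniform $H^a$ bound on $(0,1]$ into an $H^{a+h}$ bound.

Probability measures are bounded in $H^a$ for $-\alpha<a<-d/2$. After finitely many steps, $u_t$ is locally bounded in $H^r$. It is weakly continuous in $t$, so the compact embedding gives continuity in $A^2$.

*Step 2: high frequencies.* Put $c_R(t_0)=\sup_{t\ge t_0}\|u_t^{>R}\|_S$. For $|k|\ge R$,

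$$e^{-\kappa t|k|^2}\le e^{-\kappa tR^2},\qquad|k|e^{-\kappa t|k|^2}\lesssim t^{-1/2}e^{-\kappa tR^2/2}.$$

The right sides have time integrals $O(R^{-2})$ and $O(R^{-1})$. Insert (4) in (11), and bound its three terms by Lemma A.1(i), (6) and (5) respectively. For $0<t_0<t_1$ this gives

$$c_R(t_1)\lesssim R^{-\gamma+\varepsilon}+R^{-1}c_{R/4}(t_0).$$

Iterating $\lceil\gamma\rceil$ times, with intermediate starting times, yields $c_R(t_0)\lesssim R^{-\gamma+\varepsilon}$ for every $t_0>0$.

*Step 3: the leading term.* By Step 2, $\|\operatorname{div}(u_t^+b_t)\|_{\Lambda_R}\lesssim R^{1-\gamma+\varepsilon}$. The set $\{\Psi(t,\cdot)\}$ is compact in $H^\gamma$, so $\|\Psi^+\|_{H^\gamma}\to0$ uniformly in $t$. Thus (4) and (5) give

$$\|\operatorname{div}(u_tb_t)-\Xi\cdot\nabla u_t^-\|_{\Lambda_R}=o(R^{2-\gamma}).$$

Lemma A.1(ii) and the triangle inequality give $\|\Xi\cdot\nabla f^-\|_{\Lambda_R}\lesssim R^{2-\gamma}\|f\|_{A^2}$. By continuity in $A^2$, it follows that

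$$\sup_{t-1/R\le t'\le t}\|\operatorname{div}(u_{t'}b_{t'})-\Xi\cdot\nabla u_t^-\|_{\Lambda_R}=o(R^{2-\gamma}).$$

Now use (11) with $t_0=t-1/R$ at a frequency $\omega\in\Lambda_R$, and multiply by $\kappa|\omega|^2$. The initial term is exponentially small in $R$. The kernel $\kappa|\omega|^2e^{-\kappa|\omega|^2(t-t')}$ has integral $1-O(e^{-\kappa R})$ and is at most $CR^2e^{-\kappa R^2(t-t')}$. Minkowski's inequality gives the claim. ∎

### B.2 Proof of Theorem 3.3

Write $\mathbf W=\mathbf W^{\Xi,\tau}$. The fit term is convex and weakly continuous. The entropy is strictly convex and has weakly compact sublevel sets. So the minimizer exists and is unique.

We recall the variational argument of Lavenant et al. (2024), in the form given by Gu et al. (2025). By Girsanov's theorem and Itô's formula,

$$\tau\log\frac{d\mathbf P}{d\mathbf W}=\tau\log u_0(X_0)+\Psi(0,X_0)-\Psi(1,X_1)+\int_0^1\Big(\partial_t\Psi-\tfrac12|\nabla\Psi|^2-\Xi\cdot\nabla\Psi+\kappa\Delta\Psi\Big)(t,X_t)\,dt .$$

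The expectation of the right side depends only on the latent marginals. Therefore $H(\mathbf P|\mathbf W)<\infty$, and every $\mathbf R$ with the same latent marginals as $\mathbf P$ satisfies

$$H(\mathbf R|\mathbf W)=H(\mathbf R|\mathbf P)+H(\mathbf P|\mathbf W).\tag{12}$$

For fixed $R$ and $n$, the sum defining $\tilde I_n$ has variance $O(\max_i\Delta t_i)$. Its mean is a Riemann sum for $\int h_n(t)D_{R,k_n}q_t\,dt$, which tends to $I_n(\mathbf P)$ as $R\to\infty$ by Theorem 3.2. Both $\tilde I_n$ and $I_n(\mathbf P)$ lie in the unit disc. Hence the event $\sum_n2^{-n}|\tilde I_n-I_n(\mathbf P)|^2\le\lambda^2$ has probability tending to one in the stated iterated limit.

On this event, comparison with $\mathbf P$ shows that for $\lambda\le1$ the minimizer lies in

$$\mathcal K_\lambda=\Big\{\mathbf R:\ H(\mathbf R|\mathbf W)\le H(\mathbf P|\mathbf W)+\lambda/\tau,\quad\sum_n2^{-n}|I_n(\mathbf R)-I_n(\mathbf P)|^2\le C\lambda\Big\}.$$

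These sets are compact and decrease as $\lambda\downarrow0$. Any law in their intersection has the latent marginals of $\mathbf P$, so it equals $\mathbf P$ by (12). Hence $\mathcal K_\lambda\subset\mathcal U$ for small $\lambda$. ∎

## C Equilibria and Failure Below the Threshold

From now on potentials are time-independent, and $\beta\ge\gamma$. Set

$$\mathcal E_R(\psi)=R^{-\gamma+\varepsilon}\|\nabla\psi\|_{(R)}+R^{-\beta}\|\psi\|_{H^\beta}.$$

### C.1 Basic estimates

With a bounded drift $b$, the time-one transition density on the torus lies between two positive constants depending only on $d$, $\tau$ and $\|b\|_\infty$ (Aronson, 1968). So the invariant density exists, is unique, and obeys the same bounds.

Given two potentials $\Psi$ and $\Psi'$, write $u=u_\Psi$, $u'=u_{\Psi'}$, $w=u-u'$ and $\psi=\Psi-\Psi'$. With $b=\Xi+\nabla\Psi$,

$$\kappa\Delta w+\operatorname{div}(wb)=-\operatorname{div}(u'\nabla\psi).\tag{13}$$

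**Lemma C.1.** *For $\Psi,\Psi'$ in a bounded subset of $H^r$,*

$$\|u\|_{H^r}\lesssim1,\qquad\|\nabla w\|_2\asymp\|\nabla\psi\|_2,\qquad\|\nabla w\|_{H^p}\lesssim\|\nabla\psi\|_{H^p},\qquad\|w\|_2\lesssim\|\psi\|_2 .$$

*Proof.* The stationary equation gives $\|u\|_{H^{a+1}}\lesssim\|u\|_{H^a}$ for $0\le a\le r-1$, which proves the first bound.

Next, suppose $W\in H^1$ solves $\kappa\Delta W+\operatorname{div}(Wb)=\operatorname{div}F$. Write $W=uf$. Then $\kappa\nabla W+Wb=\kappa u\nabla f+fJ$, where $J=\kappa\nabla u+ub$ is divergence-free. Testing against $f$ gives $\kappa\int u|\nabla f|^2=\int F\cdot\nabla f$. By Poincaré's inequality,

$$\|W\|_{H^1}\lesssim\|F\|_2+\Big|\int W\Big| .\tag{14}$$

Applied to (13), this gives $\|w\|_{H^1}\lesssim\|\nabla\psi\|_2$. Testing (13) against $\psi$ gives the reverse bound.

Equation (13) also gives $\|w\|_{H^{p+1}}\lesssim\|w\|_{H^p}+\|\nabla\psi\|_{H^p}$. Interpolating $H^p$ between $L^2$ and $H^{p+1}$ absorbs the first term.

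For the last bound, apply (14) to $W=w+u'\psi/\kappa$, for which $F=\psi(\nabla u'+u'b/\kappa)$. ∎

### C.2 Masking a hidden perturbation

The next result shows that a potential depending only on $y$ can erase a hidden perturbation from the observed marginal.

**Proposition C.2.** *There is $c>0$ with the following property. Let $\phi$ be a real trigonometric polynomial with $g_\sharp\phi=0$ and $\|\phi\|_{H^\beta}\le c$. Then there is a mean-zero $v=v(y)$ with $\|v\|_{H^r}\lesssim1$ and $\|v\|_2\lesssim\|\phi\|_{H^1}$ such that*

$$q_{\phi+v}=1,\qquad\|v^{>R}\|_2\lesssim\mathcal E_R(\phi)\quad\text{for all }R.$$

*Proof of Theorem 3.1.* Only the negative half remains. Let $\beta'<\gamma$. Apply the proposition with $\beta=\gamma$, $\varepsilon<\gamma-\beta'$, and $\phi$ a small nonzero multiple of $\cos z_1$. Then $\|v^{>R}\|_2\lesssim R^{-\gamma+\varepsilon}$, so $\Psi=\phi+v\in H^{\beta'}$. Its equilibrium has a uniform observed marginal. The equilibrium is not uniform, since $u_\Psi=1$ would force $\Delta\Psi=0$. Comparing with $\Psi=0$ proves the claim. ∎

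*Proof of Proposition C.2.* We seek an invariant density $1+w$ with $g_\sharp w=0$. Combine the unknowns into the mean-zero function $Z=\kappa w+v$, so that $v=g_\sharp Z$ and $w=(Z-g_\sharp Z)/\kappa$. The stationary equation becomes

$$\mathsf LZ:=Z+\Delta^{-1}\operatorname{div}(w\Xi)=-\phi-\Delta^{-1}\operatorname{div}\big(w\nabla(\phi+v)\big).\tag{15}$$

*Existence.* Let $a\in\{1,p+1\}$. On mean-zero functions in $H^a$, the operator $\mathsf L$ is a compact perturbation of the identity. If $\mathsf LZ=0$, then $\Delta Z+\Xi\cdot\nabla w=0$. Test against $w$ and use $\int\nabla v\cdot\nabla w=0$. This gives $w=0$, and then $Z=0$. So $\mathsf L$ is invertible.

For both values of $a$,

$$\|\Delta^{-1}\operatorname{div}(w\nabla F)\|_{H^a}\lesssim\|w\|_{H^p}\|F\|_{H^a}.$$

For small $c$, the contraction principle therefore solves (15) with $\|Z\|_{H^{p+1}}\lesssim\|\phi\|_{H^{p+1}}$. The case $a=1$ then gives $\|Z\|_{H^1}\lesssim\|\phi\|_{H^1}$ by absorption. In particular $\|w\|_{A^1}\lesssim1$ and $\|\nabla w\|_{(R)}\lesssim\|\nabla\phi\|_{(R)}$.

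*Regularity.* Since $g_\sharp(w\nabla v)=(g_\sharp w)\nabla v=0$, equation (15) yields, with $b=\Xi+\nabla(\phi+v)$,

$$v=-g_\sharp\Delta^{-1}\operatorname{div}\big(w(\Xi+\nabla\phi)\big),\qquad\kappa w=-\phi-v-\Delta^{-1}\operatorname{div}(wb).\tag{16}$$

For $p\le a\le r-1$, a bound on $w$ in $H^a$ gives a bound in $H^{a+1}$, first on $v$ and then on $w$. So both are bounded in $H^r$. By (14), $1+w=u_{\phi+v}$.

*High frequencies.* Apply (4)–(6) and Lemma A.1(i) to the two equations in (16). For $R\ge4$ we obtain

$$\|v^{>R}\|_2\lesssim\mathcal E_R(\phi)+R^{-1}\|w^+\|_S,\qquad\|w^{>R}\|_S\lesssim\mathcal E_R(\phi)+R^{-1}\|w^+\|_S+\|v^+\|_2 .$$

In the second bound we used $w^-\nabla v^+=\nabla(w^-v^+)-v^+\nabla w^-$, which gives $\|\Delta^{-1}\operatorname{div}(w^-\nabla v^+)\|_2\lesssim\|v^+\|_2$.

Insert the first bound, at scale $R/4$, into the second. For $R\ge16$ this gives

$$\|w^{>R}\|_S\lesssim\mathcal E_R(\phi)+R^{-1}\|w^{>R/16}\|_S.$$

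By (7), $\|w^{>R}\|_S\lesssim\mathcal E_R(\phi)$. The claim for $v$ follows for $R\ge4$. For $R<4$ it follows from $\|v\|_2\lesssim\|\phi\|_{H^1}$. ∎

### C.3 Differences of equilibria at high frequency

**Proposition C.3.** *For $\Psi,\Psi'\in\mathcal B$ and $R\ge4$, in the notation of (13),*

$$\|w^{>R}\|_S\lesssim\mathcal E_R(\psi),\qquad\|\kappa\Delta w+\Xi\cdot\nabla w^-\|_{\Lambda_R}\lesssim R\,\mathcal E_R(\psi)+R^{2-\beta}.$$

*Proof.* We first bound the product $(u')^{>R}\nabla\psi$. For a component $f$ of $\nabla\psi$, define

$$\|F\|_*=\sup_{x_0\in\mathcal X}\|F\,f(\cdot-x_0)\|_S .$$

This seminorm is invariant, and $\|F\|_*\le\|f\|_{A^0}\|F\|_2\lesssim\|\psi\|_{H^\beta}\|F\|_2$. Lemma A.1(i) gives $\|\Xi^+\|_*\lesssim R^2\mathcal E_R(\psi)$. Applying (4)–(6) to the stationary equation for $u'$, we get

$$\|(u')^{>R}\|_*\lesssim\mathcal E_R(\psi)+R^{-1}\|(u')^{>R/4}\|_* .$$

By (7), $\|(u')^{>R}\nabla\psi\|_S\lesssim\mathcal E_R(\psi)$ for all $R$.

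Now split both products in (13):

$$-\kappa\Delta w\equiv\Xi^+\cdot\nabla w^-+\operatorname{div}\big(w^+b+(u')^+\nabla\psi\big)+\operatorname{div}\big(w^-\nabla\Psi^++(u')^-\nabla\psi^+\big).$$

By Lemmas A.1(i) and C.1, the first term on the right has $S$-norm $O(R^2\mathcal E_R(\psi))$. By (5) and Lemma C.1, the last has $L^2$ norm $O(R^{2-\beta}\|\psi\|_{H^\beta})$. Hence

$$\|w^{>R}\|_S\lesssim\mathcal E_R(\psi)+R^{-1}\|w^{>R/4}\|_S,$$

and (7) proves the first claim. The middle term then has $\Lambda_R$-norm $O(R\,\mathcal E_R(\psi))$, which proves the second. ∎

## D Proof of the Minimax Rate

Set $\delta=N^{-\nu}$, $K_0=\delta^{-1/(\beta-1)}$ and $R_0=\delta^{-1/\sigma}$. The definitions of $\sigma$ and $\nu$ say that

$$K_0^d\le R_0^m,\qquad R_0^{\gamma-\beta}\le\delta,\qquad R_0^{2\gamma}K_0^d=N\delta^2,\tag{17}$$

with equality in at least one of the first two relations. In particular $K_0,R_0\le N$. Fix $0<\eta<1/(2d)$, put $\varepsilon=\eta/10$, and let $N$ be large. We bound the risk above and below by $\delta^2N^{\pm O(\eta)}$. Since $\eta$ is arbitrary, this proves Theorem 3.4.

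### D.1 Upper bound

Choose powers of two $K\asymp K_0N^\eta$ and $R\asymp R_0N^{d\eta}$. Then $R\le N^2$, $K^d\le R^{m-\varepsilon}$ and $K\le R/4$. For $f$ with frequencies $0<|k|\le K$, let

$$\mathsf Af=\Big(\frac{\widehat{\Xi\cdot\nabla f}(\omega)}{\kappa|\omega|^2}\Big)_{\omega\in\Lambda_R}.$$

Let $\mathsf P$ be the orthogonal projection of $\ell^2(\Lambda_R)$ onto the range of $\mathsf A$. It has rank $O(K^d)$. We claim that for all $\Psi,\Psi'\in\mathcal B$,

$$\|\nabla\Psi-\nabla\Psi'\|_2\le\delta+CR^\gamma\|\mathsf P(\hat q_\Psi-\hat q_{\Psi'})\| .\tag{18}$$

We may assume $E:=\|\nabla\psi\|_2\ge\delta$. Interpolation gives

$$\|\nabla\psi\|_{H^p}\lesssim E^{1-p/(\beta-1)}\le K_0^pE.$$

By (17), $(K^{-p}+R^{-m/2})K_0^p\lesssim N^{-\eta}$. Let $w_1$ be the part of $w$ with frequencies $|k|\le K$. Using Lemma C.1, we obtain

$$\|\nabla\psi\|_{(R)}\lesssim E,\qquad\|\nabla(w^--w_1)\|_{(R)}\le\|\nabla(w-w_1)\|_{(R)}\lesssim N^{-\eta}E,\qquad\|\nabla w_1\|_2\gtrsim E .$$

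Lemma A.1(iv) gives $\|\mathsf Aw_1\|\gtrsim R^{-\gamma}E$. On the other hand, Proposition C.3 and Lemma A.1(i) give

$$\|\hat w-\mathsf Aw_1\|_{\ell^2(\Lambda_R)}\lesssim R^{-\gamma+\varepsilon}(N^{-\eta}+R^{-1})E+R^{-\beta}.$$

Since $R^{\gamma-\beta}=o(\delta)$, the right side is $o(R^{-\gamma}E)$, uniformly in $\Psi$ and $\Psi'$. As $\mathsf P$ fixes $\mathsf Aw_1$, we conclude that $\|\mathsf P\hat w\|\gtrsim R^{-\gamma}E$. This proves (18).

Let $\rho_N$ be the empirical measure of the data. Choose $\tilde\Psi$ measurably to minimize $\|\mathsf P(\hat\rho_N-\hat q_{\Psi'})\|$ over $\Psi'\in\mathcal B$. This is possible because, in the $H^1$ topology, $\mathcal B$ is compact and the objective is continuous. By minimality,

$$\|\mathsf P(\hat q_{\tilde\Psi}-\hat q_\Psi)\|\le2\|\mathsf P(\hat\rho_N-\hat q_\Psi)\|.$$

Each coordinate of $\mathsf P\hat\rho_N$ in an orthonormal basis of the range is the sample mean of a function of unit $L^2$ norm. Its variance is therefore at most $\|q_\Psi\|_\infty/N$. By (18) and (17),

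$$\mathbb E\|\nabla\tilde\Psi-\nabla\Psi\|_2^2\lesssim\delta^2+R^{2\gamma}K^d/N\lesssim\delta^2N^{(2\gamma+1)d\eta}.$$

### D.2 Lower bound

Let $V$ be the space of real trigonometric polynomials with frequencies $|k|\le K_0$ and $\ell\ne0$. Its dimension is $n_0\asymp K_0^d$. Put $\delta'=\delta N^{-\eta}$. By volume comparison, the ball $\{\phi\in V:\|\nabla\phi\|_2\le\delta'\}$ contains a set $\Phi$ of at least $2^{n_0}$ points that are $\delta'/2$-separated in this norm. Each $\phi\in\Phi$ satisfies $\|\phi\|_{H^\beta}\lesssim N^{-\eta}$ and

$$\mathcal E_R(\phi)\lesssim N^{-\eta}\Big(\delta R^{-\gamma+\varepsilon}\big(1+R^{-m/2}K_0^p\big)+R^{-\beta}\Big).\tag{19}$$

Choose a power of two $R_1\asymp R_0/\log N$. By (17) and (19),

$$\mathcal E_{R_1}(\phi)\lesssim\zeta:=\delta R_0^{-\gamma}N^{-\eta/2},\qquad N\zeta^2=K_0^dN^{-\eta}.$$

We now construct at least $2^{n_0/2}$ potentials in $\mathcal B$ whose gradients are $\delta'/2$-separated and whose observed densities are within $O(\zeta)$ of each other in $L^2$.

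*Case 1: $K_0^d=R_0^m$.* For large $N$ we have $\Phi\subset\mathcal B$. Proposition C.3 with $\Psi'=0$ gives $\|q_\phi^{>R_1}\|_2\lesssim\zeta$. The functions $q_\phi^{<R_1}$ lie in a bounded subset of a space of dimension $O(R_1^m)$. This subset is covered by $\exp(O(R_1^m\log N))$ balls of radius $\zeta$. Since $m\ge2$, that number is $e^{o(n_0)}$. So one ball contains $q_\phi^{<R_1}$ for at least $2^{n_0/2}$ elements $\phi\in\Phi$, and we keep those elements.

*Case 2: $R_0^{\gamma-\beta}=\delta$.* For $\phi\in\Phi$, take $v$ from Proposition C.2 and set $\Psi_\phi=\phi+v^{<R_1}$. Adding functions of $y$ preserves the separation, by orthogonality. Lemma C.1 gives

$$\|q_{\Psi_\phi}-1\|_2=\|q_{\Psi_\phi}-q_{\phi+v}\|_2\lesssim\|v^{>R_1}\|_2\lesssim\zeta .$$

It remains to check that $\Psi_\phi\in\mathcal B$. For $1\le R\le R_0$ we have $\delta R^{\beta-\gamma}\le1$. We also have $\delta R^{\beta-\gamma-m/2}K_0^{d/2}\le1$, because the left side is monotone in $R$ and is at most $1$ at both endpoints. At $R=1$ this uses $\beta-1\ge d/2$, and at $R=R_0$ it uses (17). Thus (19) gives $R^\beta\mathcal E_R(\phi)\lesssim N^{-\eta+2\varepsilon}$, and

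$$\|v^{<R_1}\|_{H^\beta}\lesssim\|v\|_2+\sum_{R\le R_1}R^\beta\|v^{>R}\|_2\lesssim N^{-\eta+2\varepsilon}\log N\longrightarrow0 .$$

*Conclusion.* In both cases the observed densities are uniformly bounded below. So the laws of the $N$ samples have pairwise relative entropy $O(N\zeta^2)=o(n_0)$.

Fano's inequality states that, among $n$ hypotheses with pairwise relative entropy at most $I$, every test errs with probability at least $1-(I+\log2)/\log n$ under some hypothesis. Here $\log n\gtrsim n_0$, so this bound tends to one. Applying it to the hypothesis nearest to an arbitrary estimator gives

$$\inf_{\tilde\Psi}\sup_{\Psi\in\mathcal B}\mathbb E\|\nabla\tilde\Psi-\nabla\Psi\|_2^2\gtrsim\delta^2N^{-2\eta}.\qquad∎$$
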